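\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\title{A sharp test for convergence and for the limiting rank of
inhomogeneous consensus processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\n}{\underline n}
\newcommand{\N}{\mathbb N}
\newcommand{\Ci}{\mathcal{I}}
\newcommand{\Cj}{\mathcal{J}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\minp}{\operatorname{min}^{+}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\maketitle

\begin{abstract}
We study left-infinite products of row-stochastic matrices with
positive diagonals. Lorenz gave a sufficient condition under which the
diagonal block of each essential class tends to a rank-1-matrix and
that of each inessential class tends to zero. We replace it by a
necessary and sufficient condition which covers every value of the
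limiting rank.

Our main result is an exact test in terms of the single matrices. Let a
class of $m$ agents have self-confidence at least $\sigma(t)$ and be
connected by weights at least $\delta(t)$ over the last $B(t)$ steps.
For monotone bounds with $B(t)=o(t)$, these data force the limiting
rank to be less than $r$ if and only if one explicit series diverges.
For constant $\sigma,\delta$ and $B(t)=c\log t/\log(1/\sigma)+O(1)$,
consensus in an essential class is guaranteed exactly when
$c(m-2)\le2$. Beyond this threshold the largest possible rank is
$\lceil cm/(1+c)\rceil-1$.
\end{abstract}

\section{Introduction}

A group of $n$ agents holds opinions which are real numbers. In every
time step each agent replaces its opinion by a weighted mean of the
opinions in the group. With constant weights this is the model of
DeGroot \cite{DeGroot}. With changing weights the outcome is governed
by a left-infinite product of row-stochastic matrices. We assume that
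every agent always gives some weight to itself.

Lorenz \cite{Lorenz2006} showed that such a product can be cut into
subproducts with a common zero pattern, which divides the agents into
essential and inessential classes. His main theorem assumes that the
smallest positive entries of the subproducts have an infinite sum. It
concludes that each essential class reaches an internal consensus and
that the inessential agents lose their influence.

In applications one knows the single matrices rather than the
subproducts. If the weights are bounded from below, connectivity over
windows of bounded length gives consensus \cite{Blondel,Moreau}, and
examples with three agents show that unbounded windows can prevent it
\cite{BT,Moreau}. Growth of order $\log\log t$ was admitted in
\cite{Lorenz2006}. Logarithmic growth with a small constant was
admitted by Lorenz \cite[Corollary 4]{Lorenz2011} and by Olshevsky,
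Paschalidis and Spiridonoff \cite[Proposition 1]{OPS}. The latter also
remark that logarithmic growth can make consensus fail. These works do
not locate the threshold, and they do not say what happens above it.

Another line of research replaces bounds on the windows by reciprocity
of the weights \cite{HT,TN,BM,MG}. We assume no reciprocity, and our
test neither contains those results nor follows from them.

When consensus fails, the amount of initial information that survives
is measured by the rank of the product in the sense of Bolouki,
Malham\'e, Siami and Motee \cite{BMSM}. This notion belongs to the
structure theory of inhomogeneous Markov chains developed by Blackwell,
Cohn and Sonin \cite{Blackwell,Cohn,Sonin}. In this language Lorenz's
conclusion says that essential classes have rank one and inessential
classes have rank zero.

We improve Lorenz's theorem in two steps. Theorem~\ref{thm:crit}
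characterizes the rank of every class through subproducts. Its case of
rank one is the classical criterion of Hajnal \cite{Hajnal,CS}.
Theorem~\ref{thm:main}, the main result, decides which bounds on
self-confidence, weights and window length force a given rank. To our
knowledge the exact threshold is new already for consensus and for the
vanishing of the inessential block.

\section{Consensus processes}

Let $\N=\{0,1,\dots\}$ and $\n=\{1,\dots,n\}$. Time intervals consist
of integers. A nonnegative matrix is \emph{substochastic} if its row
sums are at most one. For a sequence of square matrices $P(t)$ we write
\[
P(t,s):=P(t-1)\cdots P(s)\qquad(s\le t)
\]
and call this an \emph{accumulation}, as in \cite{Lorenz2006}. The
empty product is the identity. The submatrix of $P$ with rows in $R$
and columns in $S$ is $P_{[R,S]}$, and $P_{[R,\cdot]}$ keeps all
columns.

Throughout, $A(0),A(1),\dots$ are row-stochastic $n\times n$ matrices
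with positive diagonals. They define the \emph{consensus process}
$x(t)=A(t,0)x(0)$. A \emph{consensus matrix} is a row-stochastic matrix
with equal rows. The smallest positive entry of $A$ is $\minp A$, and
\[
\tau(A):=1-\min_{i,j}\sum_k\min\{A_{ik},A_{jk}\}
\]
is the usual coefficient of ergodicity, which is submultiplicative on
row-stochastic matrices.

Section~\ref{sec:rank} attaches a rank to each class, and
Section~\ref{sec:coef} introduces coefficients which detect it.
Section~\ref{sec:conv} contains the two theorems. The extremal
processes are built in Section~\ref{sec:sharp}, and
Section~\ref{sec:disc} evaluates the test.

\section{The classes and their rank}\label{sec:rank}

Let $G$ be the directed graph on $\n$ with an arc $i\to j$ whenever
$A(t)_{ij}>0$ for infinitely many $t$. Its strongly connected
components $\Ci_1,\dots,\Ci_p$ are the \emph{classes}. A class is
\emph{essential} if no arc leaves it, and $\Cj$ is the union of the
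other, \emph{inessential}, classes.

Fix $t_0$ such that, for $t\ge t_0$, $A(t)_{ij}>0$ only if $G$ has a
path from $i$ to $j$. After renumbering the agents, the matrices $A(t)$
with $t\ge t_0$ are block triangular with respect to the classes. Hence
the diagonal blocks of their accumulations are the accumulations of
their diagonal blocks.

Lorenz \cite[Proposition 1]{Lorenz2006} constructs times
$t_0<t_1<\dots$ such that the positive entries of every
$A(t_{i+1},t_i)$ correspond exactly to the pairs joined by a path in
$G$. His Theorem 2 derives from
\begin{equation}\label{eq:lorenz}
\sum_i\minp A(t_{i+1},t_i)=\infty
\end{equation}
the following property, stated there for $s=t_0$.
\begin{itemize}
\item[(L)] For every $s\ge t_0$, as $t\to\infty$, the block
$A(t,s)_{[\Ci,\Ci]}$ of each essential class $\Ci$ tends to a consensus
matrix, and $A(t,s)_{[\Cj,\Cj]}$ tends to zero.
\end{itemize}

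Let $P=(P(t))_{t\ge t_0}$ be any sequence of substochastic $m\times m$
matrices. Since $\|P(t,s)x\|_\infty$ is nonincreasing in $t$, every
limit point of $(P(t,s))_t$ has the kernel $\{x: P(t,s)x\to0\}$. So for
fixed $s$ all limit points have the same rank. We define $\rk(P)$ as
the maximum of this rank over $s\ge t_0$; compare \cite{BMSM}. For a
class $\Ci$ we write $\rk(\Ci)$ for the rank of the sequence
$A(t)_{[\Ci,\Ci]}$.

The next proposition uses a compactness argument which is standard for
inhomogeneous chains \cite{Blackwell,Cohn}.

\begin{proposition}\label{prop:idem}
There are times $T_j\to\infty$ such that $Q(s):=\lim_jP(T_j,s)$ exists
for every $s\ge t_0$ and $E:=\lim_jQ(T_j)$ exists. For any such times,
\[
Q(s)=Q(t)P(t,s)\quad(s\le t),\qquad E^2=E,\qquad
\operatorname{rank}E=\rk(P).
\]
If the $P(t)$ have a common block triangular form, then $\rk(P)$ is the
sum of the ranks of the sequences of diagonal blocks.
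\end{proposition}

\begin{proof}
A diagonal argument gives the limits $Q(s)$, and a further subsequence
gives $E$. The first identity is the limit of
$P(T_j,s)=P(T_j,t)P(t,s)$. Taking $t=T_j\to\infty$ in it gives
$Q(s)=EQ(s)$, and then $s=T_j\to\infty$ gives $E=E^2$.

From $Q(s)=EQ(s)$ we get $\operatorname{rank}E\ge\rk(P)$. The reverse
inequality holds because $E$ is a limit of matrices of rank at most
$\rk(P)$. In the block triangular case the same statements apply to
each diagonal block. The last claim follows because the rank of an
idempotent is its trace.
\end{proof}

\section{A coefficient of ergodicity for every rank}\label{sec:coef}

For a substochastic $r\times m$ matrix $M$ we define the \emph{defect}
\begin{align*}
D(M)&:=r-\sum_k\max_aM_{ak}\\
&\phantom{:}=\sum_a\Big(1-\sum_kM_{ak}\Big)
+\sum_k\Big(\sum_aM_{ak}-\max_aM_{ak}\Big).
\end{align*}
It adds the mass that the rows have lost to the mass in which they
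overlap. The second expression shows that
\begin{equation}\label{eq:defect}
\sum_kM_{ak}\ge1-D(M),\qquad
\min\{M_{ak},M_{bk}\}\le D(M)\quad(a\ne b).
\end{equation}
The first shows that
\begin{equation}\label{eq:parts}
D(M)=\min\sum_a\Big(1-\sum_{k\in V_a}M_{ak}\Big),
\end{equation}
where the minimum is over pairwise disjoint sets of columns
$V_1,\dots,V_r$.

For a substochastic $m\times m$ matrix $P$ and $1\le r\le m$ let
\[
\alpha_r(P):=\min_{\#R=r}D(P_{[R,\cdot]}).
\]
Then $\alpha_1(P)=1-\|P\|_\infty$, and $\alpha_2(P)=1-\tau(P)$ for
row-stochastic $P$. These are the two quantities estimated in Lorenz's
proof.

\begin{proposition}\label{prop:defect}
Let $M$ and $P$ be substochastic of sizes $r\times m$ and $m\times m$,
with $r\le m$.
\begin{itemize}
\item[(a)] $D(MP)\ge D(M)$.
\item[(b)] If $D(M)\le\frac1{4m}$, then
$D(MP)\ge D(M)+\frac1{2m}\alpha_r(P)$.
\item[(c)] If $D(M)<\frac12$, then $M$ has rank $r$.
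\end{itemize}
\end{proposition}

\begin{proof}
With $\mu_j:=\max_aM_{aj}$ we have
\begin{equation}\label{eq:incr}
D(MP)-D(M)=\sum_j\mu_j\Big(1-\sum_kP_{jk}\Big)
+\sum_k\min_a\sum_j(\mu_j-M_{aj})P_{jk}.
\end{equation}
All terms are nonnegative, which proves (a).

In case (b), \eqref{eq:defect} gives for each row $b$ a column $j_b$
with $M_{bj_b}\ge\frac3{4m}$ and $M_{aj_b}\le\frac1{4m}$ for all
$a\ne b$. So the $j_b$ are distinct, $\mu_{j_b}\ge\frac1{2m}$, and
$\mu_{j_b}-M_{aj_b}\ge\frac1{2m}$ for $a\ne b$. Keeping only the
indices $j\in R:=\{j_1,\dots,j_r\}$ in \eqref{eq:incr} leaves at least
\[
\frac1{2m}\bigg(\sum_b\Big(1-\sum_kP_{j_bk}\Big)
+\sum_k\min_a\sum_{b\ne a}P_{j_bk}\bigg)
=\frac{D(P_{[R,\cdot]})}{2m}.
\]

In case (c), take minimizing sets in \eqref{eq:parts}. The $r\times r$
matrix with entries $\sum_{k\in V_b}M_{ak}$ is substochastic and has
diagonal entries greater than $\frac12$. It is strictly diagonally
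dominant and hence invertible.
\end{proof}

\section{Convergence}\label{sec:conv}

We first turn Lorenz's theorem into an equivalence for every rank.

\begin{theorem}\label{thm:crit}
Let $(A(t))_{t\in\N}$ be row-stochastic with positive diagonals.
\begin{itemize}
\item[(a)] Let $\Ci$ be a class and $1\le r\le\#\Ci$. Then
$\rk(\Ci)<r$ if and only if there are times $t_0\le u_0<u_1<\dots$ with
\[
\sum_i\alpha_r\big(A(u_{i+1},u_i)_{[\Ci,\Ci]}\big)=\infty.
\]
\item[(b)] Every limit point of $A(t,0)$ has rank at most
$\sum_k\rk(\Ci_k)$.
\item[(c)] Property (L) holds if and only if all essential classes have
rank one and all inessential classes have rank zero.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $P(t):=A(t)_{[\Ci,\Ci]}$ and $m:=\#\Ci$, and take $T_j,Q,E$
from Proposition~\ref{prop:idem}.

Suppose $\rk(P)\ge r$. Then $1$ is an eigenvalue of $E$ of multiplicity
at least $r$. Bring $E$ to block triangular form with irreducible
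diagonal blocks. By Perron--Frobenius theory \cite{Gantmacher}, an
irreducible substochastic block has the eigenvalue $1$ only if it is
row-stochastic, and then this eigenvalue is simple. So at least $r$
diagonal blocks are row-stochastic. One index from each of $r$ such
blocks gives a set $R$ with $D(E_{[R,\cdot]})=0$.

By Proposition~\ref{prop:defect}(a), $d(t):=D(Q(t)_{[R,\cdot]})$ is
nonincreasing. It tends to zero because $d(T_j)\to0$. For any times
$u_i$ and all large $i$, Proposition~\ref{prop:defect}(b) therefore
gives
\[
\alpha_r(P(u_{i+1},u_i))\le2m\big(d(u_i)-d(u_{i+1})\big),
\]
and the series converges.

Suppose $\rk(P)<r$. By Proposition~\ref{prop:defect}(c),
$\alpha_r(Q(s))\ge\frac12$ for every $s$. By continuity, each $u_i$ has
a successor $u_{i+1}$ with $\alpha_r(P(u_{i+1},u_i))\ge\frac14$.

(b) Use $A(t,0)=A(t,t_0)A(t_0,0)$ and the additivity in
Proposition~\ref{prop:idem}.

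(c) By additivity, the $[\Cj,\Cj]$-block tends to zero for all $s$ if
and only if all inessential ranks vanish. If an essential class has
rank one, then $K:=Q(s)$ is a consensus matrix. For $t\ge T_j$ we have
$P(t,T_j)K=K$, so $\|P(t,s)-K\|_\infty\le\|P(T_j,s)-K\|_\infty$. Hence
$P(t,s)\to K$. The converse is immediate.
\end{proof}

Lorenz's theorem follows with $u_i=t_i$. Indeed, $\minp A(t_{i+1},t_i)$
is a lower bound for $\alpha_2$ of each essential block of size at
least two and for $\alpha_1$ of each inessential block.

We now pass to conditions on the single matrices. A triple
$(\sigma,\delta,B)$ of functions on $\N$ is \emph{admissible} if
$\sigma$ and $\delta$ are nonincreasing with
$0<\delta\le\sigma\le1-\delta$, and $B$ is nondecreasing with positive
integer values and $B(t)=o(t)$. A \emph{cut} of a class $\Ci$ is a
nonempty set $S\subseteq\Ci$, where $S=\Ci$ is excluded if $\Ci$ is
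essential. The class \emph{obeys} the triple if for all large $t$:
\begin{itemize}
\item[(C1)] $A(t)_{ii}\ge\sigma(t)$ for all $i\in\Ci$;
\item[(C2)] for every cut $S$ there are $i\in S$, $j\in\n\setminus S$
and $s\in(t-B(t),t]$ with $A(s)_{ij}\ge\delta(s)$.
\end{itemize}
For an essential class, (C2) says that the arcs of weight at least
$\delta$ in each window form a strongly connected graph. For an
inessential class it says that they lead every member out of the class.
Other positive entries may be arbitrarily small.

For $1\le r\le m$ write $m=rh+e$ with $0\le e<r$, and define
\begin{equation}\label{eq:w}
f(t):=\Big\lfloor\frac{eB(t)}r\Big\rfloor,\qquad
w_{m,r}(t):=\delta(t)^{h}\,\sigma(t)^{(h-1)(B(t)-1)+f(t)}.
\end{equation}
Thus $h=\lfloor m/r\rfloor$, and the exponent of $\sigma$ equals
$\lfloor(m/r-1)B\rfloor+1-h$. The function $w_{m,r}$ is nonincreasing.

\begin{theorem}\label{thm:main}
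Let $(\sigma,\delta,B)$ be admissible and $1\le r\le m$. Consider
either inessential classes, or essential classes with $r\ge2$. Then the
following are equivalent.
\begin{itemize}
\item[(i)] In every consensus process, every such class of size $m$
which obeys $(\sigma,\delta,B)$ has rank less than $r$.
\item[(ii)] $\displaystyle\sum_t\frac{w_{m,r}(t)}{B(t)}=\infty$.
\end{itemize}
If (ii) fails, then (i) fails for a process with
$\minp A(t)\ge\delta(t)$ for all $t$.
\end{theorem}

The implication from (ii) to (i) rests on a packing argument. As long
as $r$ rows of a product have a small defect, each of them occupies, on
time average, more than $m/r$ columns. There is no room for this.
Step~1 below is the usual spreading argument of the consensus
literature \cite{Blondel,OPS}. The exact exponent comes from Steps 2
and 3.

\begin{proposition}\label{prop:block}
Let $\Ci$ be a class of size $m$ and $1\le r\le m$, with $r\ge2$ if
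$\Ci$ is essential. Let $(\sigma,\delta,B)$ be a constant admissible
triple, $N:=(h+1)B$ and $u\ge t_0$. Suppose that (C1) holds on
$[u,u+N)$ and that (C2) holds for every window of length $B$ inside
this interval. Then
\[
\alpha_r\big(A(u+N,u)_{[\Ci,\Ci]}\big)\ge\frac{w_{m,r}}{2m}.
\]
\end{proposition}

\begin{proof}
Put
\[
\theta:=\frac{w_{m,r}}{2m}
=\frac{\delta}{2m}\,(\delta\sigma^{B-1})^{h-1}\sigma^f ,
\]
and suppose that a set $R$ of $r$ rows of the product has defect less
than $\theta$. In this proof we count steps backwards from $u+N$. For
$a\in R$ and $0\le t\le N$ let $y^a(t)$ be row $a$ of
$A(u+N,u+N-t)_{[\Ci,\Ci]}$. So step $t$ multiplies $y^a(t-1)$ from the
right by $A(u+N-t)_{[\Ci,\Ci]}$.

By Proposition~\ref{prop:defect}(a) these rows have defect less than
$\theta$ for every $t\le N$. By \eqref{eq:defect}:
\begin{itemize}
\item[(M1)] each $y^a(t)$ has sum greater than $1-\theta$, and so has
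an entry at least $\frac1{2m}$;
\item[(M2)] for fixed $t$, no column has an entry at least $\theta$ in
two of the rows.
\end{itemize}
Fix $a$ and write $y=y^a$. By (C1), $y_i(t)\ge\sigma y_i(t-1)$. We also
have:
\begin{itemize}
\item[(M3)] if step $t$ has an arc $i\to j$ of weight at least $\delta$
and $\delta y_i(t-1)\ge\theta$, then $j\in\Ci$ and
$y_j(t)\ge\delta y_i(t-1)$.
\end{itemize}
Indeed, for $j\notin\Ci$ the sum of $y$ would drop by at least
$\theta$, against (M1).

\emph{Step 1. Suppose $y(t)$ has $l\ge1$ entries at least $\lambda$,
where $t+B\le N$ and $\lambda\delta\sigma^{B-1}\ge\theta$. Then
$y(t+B)$ has $l+1$ entries at least $\lambda\delta\sigma^{B-1}$.}

Let $S$ be the set of these $l$ indices. If $\Ci$ is essential, there
is a second row, and (M1) and (M2) give $S\ne\Ci$. So $S$ is a cut, and
some step $s\in(t,t+B]$ has an arc of weight at least $\delta$ from $S$
to an index $j\notin S$. By (M3), $j\in\Ci$ and
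$y_j(s)\ge\lambda\delta\sigma^{s-1-t}$. Hence
$y_j(t+B)\ge\lambda\delta\sigma^{B-1}$. The entries in $S$ are then
still at least $\lambda\sigma^B\ge\lambda\delta\sigma^{B-1}$.

\emph{Step 2. Call $s$ a splitting time if $y(s)$ has two entries at
least $\frac\delta{2m}$. Every interval $(t,t+B]\subseteq[1,N]$
contains a splitting time.}

Suppose not, and choose $i$ with $y_i(t)\ge\frac1{2m}$. If
$s\in(t,t+B]$ and $y_i(s-1)\ge\frac1{2m}$, then
$y_i(s)\ge\frac\delta{2m}$. All other entries of $y(s)$ are then less
than $\frac\delta{2m}$, and (M1) forces $y_i(s)\ge\frac1{2m}$. So this
bound holds throughout $[t,t+B]$. But $\{i\}$ is a cut, and by (C2) and
(M3) an arc leaving it produces a splitting time in $(t,t+B]$.

\emph{Step 3. Let $\nu(t)$ be the number of entries of $y(t)$ which are
at least $\theta$, and let $W:=(hB,(h+1)B]$. Then}
\begin{equation}\label{eq:count}
\sum_{t\in W}\nu(t)\ge hB+f+1 .
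\end{equation}

Let $s$ be a splitting time, $0\le j\le h-1$, $d\ge0$ and
$s+jB+d\le N$. By $j$ applications of Step 1, the vector $y(s+jB+d)$
has $j+2$ entries at least
\[
\frac\delta{2m}\,(\delta\sigma^{B-1})^j\sigma^d .
\]
This bound is at least $\theta$ if $j=h-2$ and $d\le B-1$, and also if
$j=h-1$ and $d\le f$.

The first case shows $\nu(t)\ge h$ for all $t\in W$. For $h\ge2$ take a
splitting time in $(t-(h-1)B,\,t-(h-2)B]$, and for $h=1$ use (M1).

The second case shows $\nu(t)\ge h+1$ whenever $t-(h-1)B$ lies in
$[s,s+f]$ for a splitting time $s$. It remains to see that these
intervals cover at least $f+1$ points of $(B,2B]$. Let $s$ be the last
splitting time in $[1,B]$. By Step 2 there is a splitting time $s'$
with $B<s'\le s+B$. If $s'+f\le2B$, we are done. Otherwise $s+f>B$, and
both $(B,s+f]$ and $[s+B,2B]\subseteq[s',s'+f]$ are covered. They are
disjoint because $f<B$, and together they have
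$(s+f-B)+(B-s+1)=f+1$ points. This proves \eqref{eq:count}.

Finally, sum \eqref{eq:count} over the $r$ rows. By (M2) the total is
at most $mB$. But $r(hB+f+1)>rhB+eB=mB$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (ii) implies (i)]
Write $w=w_{m,r}$, let $k$ be large and put $T:=2^{k+1}$. By
monotonicity, (C1) and (C2) hold on $[2^k,T)$ with the constants
$\sigma(T),\delta(T),B(T)$. Since $B(T)=o(T)$, this interval contains
at least $T/(4(h+1)B(T))$ disjoint intervals of length $(h+1)B(T)$. By
Proposition~\ref{prop:block} their coefficients $\alpha_r$ add up to at
least
\[
\frac1{8m(h+1)}\cdot2^{k+1}\,\frac{w(2^{k+1})}{B(2^{k+1})}.
\]
The function $w/B$ is nonincreasing, so by (ii) and Cauchy's
condensation test these numbers have an infinite sum. Apply
Theorem~\ref{thm:crit}(a), with the endpoints of all the intervals as
the times $u_i$.
\end{proof}

In particular, (L) holds if every essential class of size $m\ge2$ obeys
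an admissible triple with $\sum_t w_{m,2}(t)/B(t)=\infty$ and every
inessential class of size $m$ obeys one with
$\sum_t w_{m,1}(t)/B(t)=\infty$. Each class may have its own triple,
and only its own size enters. A class which misses its test may still
pass the test for a larger $r$. Then fewer than $r$ independent
combinations of its opinions survive in it.

\section{Sharpness}\label{sec:sharp}

In the classical counterexamples \cite{BT,Moreau} one agent travels
between two others, and each of them listens to the traveler only when
it has come close. Our construction extends this idea. It uses $r$
teams, in which a chain of followers shields a leader, and $e$
travelers which serve the teams in turn.

\begin{proof}[Proof of Theorem~\ref{thm:main}, (i) implies (ii)]
Write $w=w_{m,r}$ and assume $\sum_tw(t)/B(t)<\infty$. We construct a
class of rank at least $r$.

\emph{The clock.} Let $\varphi(t):=\sum_{s<t}1/B(s)$, which tends to
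infinity. For $k\in\N$, \emph{round} $k$ takes place at the time $s_k$
defined by $\varphi(s_k)\le k/r<\varphi(s_k+1)$. Then
\begin{equation}\label{eq:clock}
\sum_{t=s_k}^{s_{k+d}}\frac1{B(t)}>\frac dr\qquad(d\ge0).
\end{equation}
We need three facts.
\begin{itemize}
\item[(T1)] $s_{k+r}-s_k\ge B(s_k)$ and $s_{k+e}-s_k\ge f(s_k)$.
\item[(T2)] Every window $(t-B(t),t]\subseteq\N$ contains the times of
$r$ consecutive rounds.
\item[(T3)] $\sum_kw(s_k)<\infty$.
\end{itemize}
For (T1), note that \eqref{eq:clock} gives
$s_{k+d}-s_k+1>dB(s_k)/r$. For (T2), note that
$\varphi(t+1)-\varphi(t-B(t)+1)\ge1$. For (T3), \eqref{eq:clock} and
monotonicity give $w(s_{k+r})\le\sum_{t=s_k}^{s_{k+r}}w(t)/B(t)$. When
$k$ runs through one residue class modulo $r$, each $t$ occurs in at
most two of these sums.

\emph{The agents.} For each residue $a$ modulo $r$ there is a
\emph{team} $(a,0),\dots,(a,h-1)$ with \emph{leader} $(a,0)$. There are
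also \emph{travelers} $v_0,\dots,v_{e-1}$. These $m$ agents form the
set $\Ci$. In the inessential case we add one agent $o$ with
$A(t)_{oo}=1$ for all $t$.

Since $f$ is nondecreasing, either $f(t)\ge1$ for all large $t$
(case~I), or $f\equiv0$ (case~II). Round $k$ belongs to the team
$a\equiv k\pmod r$ and has a path $\Gamma_k$. In case I it is
\[
(a,0)\to(a,1)\to\dots\to(a,h-1)\to v_{k\bmod e}\to(a+1,0).
\]
In case II it is $(a,0)\to\dots\to(a,h-1)\to(a+1,0)$, with
$v_0,\dots,v_{e-1}$ inserted before the last vertex if $a=0$. In the
inessential case we replace the last vertex by $o$. We do so for all
$k$ if $r=1$, and for all $k$ not divisible by a fixed prime $q>r$ if
$r\ge2$.

Each agent in $\Ci$ has a \emph{home} at time $t$, which is a leader.
The home of a team member is its own leader. In case II the home of a
traveler is $(0,0)$. In case I take the first round $k$ with $s_k>t$
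whose path contains the traveler; its home is the leader of the team to
which this round belongs.

\emph{The matrices.} Put $\eta(t):=\delta(t)$ if
$\sigma(t)+2\delta(t)\le1$, and $\eta(t):=1-\sigma(t)$ otherwise. Then
$\delta\le\eta\le2\delta$, and $1-\sigma-\eta$ is zero or at least
$\delta$. Choose $t^\circ$ with $f(t^\circ)\ge1$ in case I, and
$t^\circ=0$ in case II. For $t<t^\circ$ let $A(t)$ be the identity.

For $t\ge t^\circ$, each agent in $\Ci$ gives the weight $\sigma(t)$ to
itself and $1-\sigma(t)$ to its home, with one modification. If $t=s_k$
and the agent is a nonfinal vertex of $\Gamma_k$, it moves the weight
$\eta(t)$ from its home to its successor on $\Gamma_k$. By (T1) there
is at most one such $k$ for a given agent and time. Weights given to
the same agent are added. Thus (C1) holds and $\minp A(t)\ge\delta(t)$.

\emph{Connectivity.} The paths of $r$ consecutive rounds contain every
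agent of $\Ci$ as a nonfinal vertex, because $e<r$. In the essential
case they form a closed walk. So $\Ci$ is an essential class, and (C2)
follows from (T2).

In the inessential case at most one of these paths does not end in $o$.
Such a path ends at the leader of another team, whose path does end in
$o$. This gives (C2). If $r\ge2$, the multiples of $q$ meet every
residue modulo $r$, and in case I every residue modulo $e$, infinitely
often. So the unmodified paths make $\Ci$ a single class.

If $r=1$, then $\Ci$ is one team, and it is a single class provided
that all members give weight to the leader infinitely often. If this
failed, every large $t$ would be the time of a round and would satisfy
$\sigma(t)+2\delta(t)>1$. Then $B\equiv1$ by (T1), and $w=\delta^m$
would be bounded away from zero, against (T3).

\emph{The rank.} Take $t_*\ge t_0$ so large that $s_k\ge t_*$ implies
$k\ge r$ and $s_{k-r}\ge t^\circ$. Fix $T>t_*$ and a team $a$. Let
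$X_T,X_{T-1},\dots,X_0$ be the Markov chain with $X_T=(a,0)$ and
\[
\Pr(X_t=j\mid X_{t+1}=i)=A(t)_{ij}.
\]
The law of $X_{t_*}$ is row $(a,0)$ of $A(T,t_*)$. In what follows $k$
ranges over the rounds of team $a$ with $t_*\le s_k<T$. Put
\[
z_j(k):=\Pr\big(X_{s_k+1}=(a,j)\big),\qquad
\gamma_k:=C\,\delta(s_k)\,\sigma(s_k)^{B(s_k)-1},
\]
where $C:=2/(1-\sigma(0))$. We claim that $z_j(k)\le\gamma_k^j$ for
$0\le j<h$.

This is trivial for $j=0$. For $j\ge1$ the state $(a,j)$ has holding
probability $\sigma(t)$, and it is entered only from $(a,j-1)$ in
rounds of team $a$. So $z_j(k)=0$ if $s_{k+r}\ge T$. Otherwise (T1)
gives, with all parameters evaluated at $s_k$,
\[
z_j(k)\le\sigma^{B-1}\big(2\delta\,z_{j-1}(k+r)+\sigma\,z_j(k+r)\big).
\]
By downward induction on $k$ and $\gamma_{k+r}\le\gamma_k$, the right
side is at most $(2/C+\sigma(0))\gamma_k^j=\gamma_k^j$. This proves the
claim.

Let $f_k:=f(s_{k-r})$. Let $F_k$ be the event that
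$X_{s_k+1}=(a,h-1)$, that $X_{s_k}$ is the successor of this agent on
$\Gamma_k$, and that
\begin{equation}\label{eq:away}
X_t\ne(a,0)\qquad\text{for }s_k-f_k\le t<s_k .
\end{equation}
In case II, \eqref{eq:away} is empty. In case I we have $f_k\ge1$, and
$s_k-f_k\ge s_{k-e}$ by (T1). So at the $f_k$ times in \eqref{eq:away}
the traveler $v_{k\bmod e}$ has the home $(a,0)$, and it can have a
successor only at the earliest of them. Given the first two
requirements, \eqref{eq:away} therefore has probability at most
$\sigma^{f_k-1}(\sigma+2\delta)\le3\sigma^{f_k}$, with $\sigma,\delta$
evaluated at $s_{k-r}$. In both cases
\[
\Pr(F_k)\le\gamma_k^{h-1}\cdot2\delta(s_k)\cdot3\sigma(s_{k-r})^{f_k}
\le6C^{h-1}w(s_{k-r}).
\]

Let $V_a$ be the set of agents whose home at time $t_*-1$ is $(a,0)$.
If no $F_k$ occurs, then $X_{t_*}\in V_a$. To see this, note that the
chain can leave the team only from $(a,h-1)$ in one of the rounds $k$.
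If it does so and $F_k$ does not occur, we are in case I, and the chain
stays at the traveler until it returns to $(a,0)$ at a time
$t\ge s_k-f_k$. If it is still at the traveler at time $t_*$, then
$s_k-f_k\le t_*-1<s_k$, so this traveler belongs to $V_a$.

The sets $V_a$ are disjoint. Let $R$ be the set of leaders. Summing
over the teams and using \eqref{eq:parts}, we obtain
\begin{equation}\label{eq:upper}
D\big(A(T,t_*)_{[R,\Ci]}\big)\le
6C^{h-1}\sum_{k:\ t_*\le s_k<T}w(s_{k-r}).
\end{equation}
By (T3) we can choose $t_*$ such that the right side is at most
$\frac14$ for all $T$. By Proposition~\ref{prop:defect}(c), every limit
point of $A(T,t_*)_{[\Ci,\Ci]}$ has rank at least $r$.
\end{proof}

\section{Discussion on the growth of intercommunication intervals}
\label{sec:disc}

We evaluate the test in the most common regimes and compare it with
earlier conditions.

\subparagraph{Logarithmic windows}
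Growing windows and sinking weights can be traded against each other
along a straight line.

\begin{proposition}\label{prop:log}
Let $(\sigma,\delta,B)$ be admissible, with $\sigma$ constant and
\[
\delta(t)=\delta_0(t+1)^{-\beta},\qquad
B(t)=\frac{c\log t}{\log(1/\sigma)}+O(1),
\]
where $\beta\ge0$ and $c>0$. Then statement (i) of
Theorem~\ref{thm:main} holds if and only if
\[
\beta\Big\lfloor\frac mr\Big\rfloor+c\Big(\frac mr-1\Big)\le1 .
\]
For $\beta=0$ the largest possible rank of an inessential class of size
$m$ obeying the triple is $\lceil cm/(1+c)\rceil-1$. For an essential
class it is the maximum of this number and $1$.
\end{proposition}

\begin{proof}
Let $\kappa$ be the left side of the inequality. By \eqref{eq:w},
$w_{m,r}(t)/B(t)$ lies between positive multiples of
$t^{-\kappa}/\log t$ for large $t$. So the series diverges if and only
if $\kappa\le1$. For $\beta=0$ this means $r\ge cm/(1+c)$.
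\end{proof}

So, with weights bounded from below, an essential class of size $m\ge3$
is certain to reach consensus exactly for $c\le2/(m-2)$. An inessential
class of size $m\ge2$ is certain to lose its influence exactly for
$c\le1/(m-1)$. The critical length depends on the self-confidence
$\sigma$ and not on $\delta$. The test also resolves the critical case.
If $\log t$ is replaced there by $\log t+b\log\log\log t$, the terms of
the series have the order $1/(t\log t\,(\log\log t)^b)$, and the
guarantee survives if and only if $b\le1$.

For comparison, take one essential class and a constant
$\sigma=\delta$. The intervals $[t_i,t_{i+1})$ of Lorenz differ from
our windows, since they must produce a positive block. In general
$m-1$ windows suffice for this, and then
\cite[Corollary 4]{Lorenz2011} reaches $c=1/(m-1)$. The condition of
\cite[Proposition 1]{OPS} requires $c\le1/m$. The familiar observation
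that any two rows overlap after $\lfloor m/2\rfloor$ windows would
reach $c=1/\lfloor m/2\rfloor$. All three values are below $2/(m-2)$.

In \cite{OPS} connectivity is required only on the blocks of a fixed
partition of time. Suppose the $k$-th block has length
$c\log k/\log(1/\sigma)+O(1)$. A window of length
$2c\log t/\log(1/\sigma)+O(1)$ ending at $t$ then contains a whole
block. So Proposition~\ref{prop:log} gives consensus for
$c\le1/(m-2)$, which improves on $1/m$ in that setting as well. Our
claim of sharpness concerns the sliding windows of (C2), the kind used
by Moreau \cite{Moreau}, and not fixed partitions.

\subparagraph{Sinking weights}
The test can apply even when \eqref{eq:lorenz} fails for every possible
choice of the times $t_i$. Take $\delta(t)=1/(t+4)$ and
\[
A(t)=\begin{bmatrix}
1-\delta(t)&\delta(t)&0\\
\frac12-\delta(t)&\frac12&\delta(t)\\
\frac12&0&\frac12
\end{bmatrix}.
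\]
Downward induction on $s$ gives $A(t,s)_{12}\le2\delta(s)$ and
$A(t,s)_{13}\le4\delta(s)^2$. So the minima of any consecutive positive
accumulations are summable. But $B=1$ and $w_{3,2}=\delta$, and the
series of Theorem~\ref{thm:main} diverges.

\subparagraph{Bounded windows}
For constant parameters our two estimates determine the worst-case
speed of convergence.

\begin{proposition}\label{prop:rate}
Let $n\ge2$, $0<\delta\le\sigma\le\frac12$ and $B\ge1$ be constants.
Consider all processes in which $\n$ is one class satisfying (C1) at
all times and (C2) in all windows. Let $N^*$ be the least $N$ such that
$\tau(A(s+N,s))\le\frac12$ for all these processes and all $s$. Then
$N^*$ equals $B/w_{n,2}$ up to positive factors depending only on $n$.
\end{proposition}

\begin{proof}
Write $w=w_{n,2}$. Proposition~\ref{prop:block} and submultiplicativity
give
\[
\tau(A(s+N,s))\le\Big(1-\frac w{2n}\Big)^{\lfloor N/((h+1)B)\rfloor},
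\]
which proves the upper bound.

For the lower bound take the essential process of
Section~\ref{sec:sharp} with $r=2$, from time $t_*$ on. Its
construction and the estimate \eqref{eq:upper} do not use summability.
Here $C\le4$, and $N$ steps contain at most $2\lceil N/B\rceil$ rounds.
So \eqref{eq:upper} yields
$\frac12\le12\cdot4^{h-1}\lceil N^*/B\rceil w$. Also $N^*\ge B$, since
$B-1$ consecutive factors may be identity matrices. Hence
$\lceil N^*/B\rceil\le2N^*/B$, and the lower bound follows.
\end{proof}

For $\sigma=\delta$ the time needed to halve the spread of opinions
thus has the exact order $B\,\delta^{-\lfloor(n-2)B/2\rfloor-1}$ in the
worst case. The standard upper bound has the order
$B\,\delta^{-(n-1)B}$; see for example \cite{NO}.

\section{Conclusion}

Consensus in the essential classes and the vanishing of the inessential
block are the two lowest cases of one statement about the rank of a
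class. We characterized this rank through accumulations. We then found
the exact series test under which monotone bounds on self-confidence,
weights and window length keep it below a given value. Windows that are
too long do not destroy all agreement at once. The possible rank rises
in steps, at the constants $c=r/(m-r)$.

We have not determined the corresponding thresholds when the graph $G$
is prescribed, or when connectivity is known only on a fixed partition
of time.

\end{document}
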